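# Estimation of Angles of Arrival with Large Uniform Circular Arrays – Sharp Thresholds for Exact and Soft Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TV-minimization for uncorrelated sources observed by $m$ equispaced antennas on a circle. Let $m$ be large, the radius at most $m^{2-\varepsilon}$, and the covariance known exactly. We show that up to $(1/4-o(1))m^2$ sources for odd $m$, and $(1/8-o(1))m^2$ for even $m$, are recovered whenever their directions contain no regular $m$-gon. Both constants are optimal. Against an arbitrary nonnegative background, a peak of relative power $(1+\eta)/m$ is localized to within $O(m^{-2}\log m)$, whereas a peak of power $1/m$ can be displaced by $\pi/m$. For radii between $m$ and $m^{4/3-\varepsilon}$, we also prove a soft recovery guarantee with polynomial noise amplification.

## 1 Introduction

The covariance matrix of an antenna array can determine the directions of more uncorrelated sources than there are antennas. For linear arrays, nested and co-prime designs reach order $m^2$ sources with $m$ antennas [13, 17]. Their covariance matrices contain consecutive Fourier coefficients of the source measure, so super-resolution by total variation (TV) minimization applies [2]. Since powers are nonnegative, no separation is needed in the noiseless case [3, 6].

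Circular arrays cover all directions, but their covariance entries are not Fourier coefficients. The usual phase-mode treatment [11] keeps fewer than $m$ modes of the signal and neglects aliasing, which calls for a spacing of at most about half a wavelength. Convex programs for circular arrays were tested numerically, with one snapshot, in [7]. Non-uniform circular designs have been proposed in order to handle more sources than antennas [9].

The work closest to ours is that of Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder [1]. They prove *soft recovery*: under a separation condition, every minimizer has a support point near a sufficiently strong peak. For the uniform circular array of radius $D$ and a peak of relative power $c$, their estimates require $D^4m^{-2}\lesssim c$, and in particular $D\lesssim m^{1/2}$. We determine how far the guarantees for this design can be improved.

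### 1.1 TV-Minimization for the Circular Design

Let $M$ map a source measure to its covariance matrix. As in [1], we recover a measure $\mu_0\ge0$ from $b=M\mu_0$ through

$$\min\|\mu\|_{TV}\quad\text{subject to}\quad M\mu=b,\tag{$\mathcal P_{TV}$}$$

and from noisy data through

$$\min\|M\mu-b\|_2\quad\text{subject to}\quad\|\mu\|_{TV}\le\rho.\tag{$\mathcal P^{\rho,e}_{TV}$}$$

**Main Result** (Informal version of Theorems 2.2 and 2.3). *Let $m$ be large, $0<D\le m^{2-\varepsilon}$, and the data noiseless.*

1. *The largest $s$ such that all configurations of at most $s$ sources containing no regular $m$-gon are recovered is $(1+o(1))m^2/4$ for odd $m$, and $(1+o(1))m^2/8$ for even $m$.*
2. *Near a peak of relative power $c$, every minimizer has mass at least $\frac{mc-1}{m-1}$, up to an explicit error term. This value is attained for all $c\ge1/m$.*

The obstruction caused by polygons is a known phenomenon. Measures on a circle that are odd under a finite reflection group have Fourier transforms vanishing on a system of lines; see Lev [10], Sjölin [16] and Gröchenig–Jaming [8]. Our contribution is a converse for the *finitely many* samples that the array provides, together with its asymptotically exact range. TV-recovery of general planar measures from radial lines is a different problem, treated in [5].

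### 1.2 Notation

We identify $\mathbb S^1$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a distribution $\omega$ on $\mathbb T$, put $\widehat\omega(n)=\langle\omega,e^{in\theta}\rangle$. The matrix norm $\|\cdot\|_2$ is the Frobenius norm, and $J_k$ is the Bessel function of order $k$. Constants implicit in $\lesssim$, and the meaning of "$m$ large", may depend on fixed parameters such as $\varepsilon,\eta,K$, but never on $D$ or the measures. Throughout,

$$G=\begin{cases}m,&m\text{ odd},\\ m/2,&m\text{ even},\end{cases}\qquad N=\frac{Gm}2 .$$

## 2 Theory

We first describe the model and its symmetries, and then state the results. Their proofs are collected in Section 3.

### 2.1 Physical Model

Lengths are normalized so that the wavelength is $2\pi$. The antennas are located at $\Delta_k=D(\cos\frac{2\pi k}m,\sin\frac{2\pi k}m)$, $k\in\mathbb Z/m\mathbb Z$. Half-wavelength spacing thus corresponds to $D\approx m/2$. Uncorrelated sources with power distribution $\mu\ge0$ produce the covariance

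$$(M\mu)_{k,l}=\int_{\mathbb S^1}e^{i\langle\Delta_k-\Delta_l,\theta\rangle}\,d\mu(\theta).$$

In terms of angles, this reads

$$(M\mu)_{l+j,l}=\int_{\mathbb T}\exp\Big(ir_j\sin\Big(\theta-\frac{\pi(2l+j)}m\Big)\Big)d\mu(\theta),\qquad r_j=2D\sin\frac{\pi j}m.\tag{1}$$

The same formula defines $M$ on distributions. The diagonal of $M\mu$ is the total mass. Hence, for $\mu_0\ge0$, the minimizers of $(\mathcal P_{TV})$ are exactly the measures $\mu\ge0$ with $M\mu=M\mu_0$.

Let $V$ be the real span of the real and imaginary parts of the integrands in (1). There are $m(m-1)+1$ distinct differences $\Delta_k-\Delta_l$ for odd $m$, and $m^2/2+1$ for even $m$. Therefore $\dim V\le2N+1$.

### 2.2 Mirror Symmetries

The reflections $\sigma_l\theta=\pi+2\pi l/m-\theta$ generate a dihedral group of order $2m$. We call $\omega$ *alternating* if $\sigma_l\omega=-\omega$ for all $l$. The projection onto alternating distributions is the signed group average $\operatorname{Alt}=\frac1{2m}\sum_\tau\det(\tau)\,\tau$. We call $\omega$ *reduced* if $\operatorname{Alt}\omega=0$. Equivalently,

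$$\widehat\omega(-n)=(-1)^n\widehat\omega(n)\quad\text{whenever }m\mid n.\tag{2}$$

**Lemma 2.1.** *The kernel of $M$ is invariant under the dihedral group and contains all alternating distributions.*

Indeed, the group permutes the integrands in (1), and the one with index $(l+j,l)$ is fixed by $\sigma_{2l+j}$.

By a *polygon* we mean a set $P=\theta+\frac{2\pi}m\mathbb Z$. Its mirror image $P'=\sigma_lP$ does not depend on $l$, and exactly two polygons satisfy $P'=P$. With $\delta_P=\sum_{\theta\in P}\delta_\theta$, Lemma 2.1 gives $M\delta_P=M\delta_{P'}$.

### 2.3 Main Results

We begin with exact recovery.

**Theorem 2.2.** *Fix $\varepsilon,\eta\in(0,1/10)$. Let $m$ be large and $0<D\le m^{2-\varepsilon}$.*

1. *If $\mu_0\ge0$ is supported on at most $(1-\eta)N/2$ points, the minimizers of $(\mathcal P_{TV})$ are exactly the nonnegative measures $\mu_0+\alpha$ with $\alpha$ alternating. In particular, $\mu_0$ is the unique minimizer if and only if its support contains no polygon $P$ with $P\ne P'$.*
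2. *For some $s\le(1+\eta)N/2$, there is a nonempty open set of $s$-point configurations, none containing a polygon, on which recovery fails. For every $\mu_0\ge0$ having one of them as its support, $(\mathcal P_{TV})$ has a minimizer whose support is all of $\mathbb T$.*

For soft recovery, let $\mu_0=c\,\delta_{\theta_0}+\mu_c$ be a probability measure, where $\mu_c\ge0$ is arbitrary. For $0<\delta\le\pi/m$, put $I_\delta=(\theta_0-\delta,\theta_0+\delta)$.

**Theorem 2.3.**

1. *Fix $\varepsilon\in(0,1/10)$. If $m$ is large and $0<D\le m^{2-\varepsilon}$, every minimizer $\mu_*$ of $(\mathcal P_{TV})$ obeys*
$$\mu_*(I_\delta)\ge\frac{mc-1}{m-1}-9e^{-m^2\delta/5}.$$
2. *For all $m\ge2$, $D>0$ and $c\in(0,1]$, there are $\theta_0$, $\mu_c$ and a minimizer with $\mu_*(I_{\pi/m})=\max\{0,\frac{mc-1}{m-1}\}$.*

**Theorem 2.4.** *Fix $\varepsilon\in(0,1/10)$ and $K>0$. Let $m$ be large and $m\le D\le m^{4/3-\varepsilon}$. Every complex measure $\omega$ obeys*

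$$|\widehat\omega(n)|\le m^{3/2}\|M\omega\|_2+m^{-K}\|\omega\|_{TV}\qquad(|n|\le D,\ m\nmid n).\tag{3}$$

*If $\|b-M\mu_0\|_2\le\bar e$ and $1\le\rho\le2$, every minimizer of $(\mathcal P_{TV}^{\rho,e})$ obeys*

$$|\mu_*|(I_\delta)\ge\frac{mc-1}{m-1}-15e^{-D\delta}-m^3\bar e-(\rho-1)-m^{-K}.$$

**Remark 2.5.**

1. Fix $\eta>0$ and let $c\ge(1+\eta)/m$. For large $m$, Theorem 2.3 gives a support point within $6m^{-2}\log m$ of $\theta_0$. At $c=1/m$, the error can be $\pi/m$. Thus localization finer than $\pi/m$ against an arbitrary background needs more than $1/c$ antennas, at any radius.
2. For the same peaks, $m\log m\le D\le m^{4/3-\varepsilon}$, $\rho=1$ and $\bar e\le m^{-5}$, Theorem 2.4 gives accuracy $2D^{-1}\log m$. This range extends well beyond half-wavelength spacing.
3. Theorems 2.2 and 2.3 make no claim about noise. We do not know whether (3) extends to $D\le m^{2-\varepsilon}$. We have also not computed how large $m$ must be.

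## 3 Proofs

Inserting $e^{ir\sin t}=\sum_nJ_n(r)e^{int}$ into (1) gives, for all integers $a,j$,

$$\frac1m\sum_{l=0}^{m-1}e^{i\pi a(2l+j)/m}(M\omega)_{l+j,l}=\sum_{t\in\mathbb Z}(-1)^{jt}\,\widehat\omega(a+tm)\,J_{a+tm}(r_j).\tag{4}$$

An element of the kernel therefore gives Bessel series with large gaps between their orders and with many zeros. We will show that such a series must be dominated by a term of high order. The outcome is the following estimate.

**Proposition 3.1.** *Fix $\varepsilon,\eta\in(0,1/10)$. Let $m$ be large, $0<D\le m^{2-\varepsilon}$ and $L=(1-\eta)N$. Every reduced distribution with $M\omega=0$ obeys*

$$\max_{|n|\le L}|\widehat\omega(n)|\le\sup_{|k|>L}20^{-|k|}|\widehat\omega(k)|.$$

The proof adapts two classical tools: the central index of a power series, and Descartes' rule of signs via Rolle's theorem [14, Parts IV and V].

### 3.1 Zeros of Bessel Sums

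Put $\partial=r\,d/dr$ and $\mathcal L=\partial^2+r^2$, so that $\mathcal LJ_k=k^2J_k$. We use the following facts for integer orders $k\ge0$ and $r>0$.

**(B1)** We have $|J_k(r)|\le(r/2)^k/k!$. For $r\le k$, Kapteyn's inequality also gives $|J_k(r)|\le\exp(-(k-r)^{3/2}/(3\sqrt k))$ [15, §10.14].

**(B2)** For $r\le k<k'$,

$$J_k(r)\ge\frac{(r/4)^k}{k!},\qquad0\le\partial\log J_k\le k,\qquad\partial\log\frac{J_{k'}}{J_k}\ge1.$$

To see this, write $\partial\log J_k=k-\sum_l2r^2/(j_{k,l}^2-r^2)$. The zeros $j_{k,l}$ increase with $k$, and $J_k$ is positive and increasing on $(0,k]$ [15, §10.21]. This gives the last two claims. The sum divided by $r^2$ is increasing, so the sum is at most $r^2/k$. Integration gives the first claim.

**(B3)** Let $r>k$ and $\tau=r^{1/2}(r-k)^{-3/2}\le1$, and put $\Phi_k(r)=\sqrt{r^2-k^2}-k\arccos(k/r)-\pi/4$. Debye's expansion with $p$ terms reads

$$J_k(r)=\sqrt{2/\pi}\,(r^2-k^2)^{-1/4}\Big(\operatorname{Re}\big[(1+\beta_k(r))e^{i\Phi_k(r)}\big]+O_p(\tau^p)\Big).$$

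Here the correction terms obey $|\beta_k^{(l)}|\lesssim_{p,l}\tau(r-k)^{-l}$, and all constants are uniform in $k$ ([15, §10.19(ii)], with the error bounds of [12, Ch. 10]).

Our first lemma is a form of Descartes' rule that tolerates small perturbations. For functions on $(0,R]$, let $\|f\|_{(l)}=\sum_{i\le l}\sup|\partial^if|/i!$. This norm is submultiplicative.

**Lemma 3.2.** *Let $m$ be large and $d\le m$. Let $F=\sum_iy_i(1+e_i)J_{k_i}$ be a nonempty sum of at most $d$ terms, with real $y_i\neq0$ and distinct integer orders in $[R,m^2]$. Suppose that at most two of the real functions $e_i\in C^{2d}$ are nonzero, that they vanish near $0$, and that $\|e_i\|_{(2d)}\le m^{-10d}$. Then $F$ has fewer zeros in $(0,R]$ than it has terms.*

*Proof.* For one term, use (B2). In general, let $k$ be one of the orders and suppose that $F$ has at least $z$ zeros. By Rolle's theorem, $W=J_k^2\,\partial(F/J_k)$ has at least $z-1$ zeros. Since $W(0+)=0$, so does $\partial W=J_k(\mathcal L-k^2)F$. Thus applying $\mathcal L-k^2$ loses at most one zero.

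Retain two terms, including all perturbed ones. Let $\Pi(x)=\prod(x-k_i^2)$, the product running over the other terms. It suffices to show that $\Pi(\mathcal L)F$ has at most one zero.

We have

$$\partial(uJ_k+v\,\partial J_k)=(\partial u+(k^2-r^2)v)J_k+(u+\partial v)\,\partial J_k.$$

So $\partial$ uses one derivative of $(u,v)$ and increases the sum of their norms by a factor at most $10m^4$. Each factor of $\Pi(\mathcal L)$ uses two derivatives and costs at most $m^9$. For a retained order $k$, we have $|\Pi(k^2)|\ge1$. With (B2), we obtain

$$\Pi(\mathcal L)\big((1+e)J_k\big)=\Pi(k^2)(1+\tilde e)J_k,\qquad|\tilde e|,|\partial\tilde e|\le m^{9d}\|e\|_{(2d)}\le\tfrac1{10}.$$

The quotient of the two retained terms, higher order over lower, has logarithmic derivative at least $1-2/9$. It takes the value $-1$ at most once. ∎

Put $h=2\pi D/m$, so that $\frac2\pi hj\le r_j\le hj$ for $0\le j\le m/2$. For large $D$, a function $J_n$ of low order oscillates between the sample radii. We must exclude that it vanishes at all of them.

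**Lemma 3.3.** *Let $m$ be large, $D\le m^{2-\varepsilon}$ and $1\le n<r_1$. Then $|J_n(r_j)|\ge1/m$ for some $1\le j\le m^{\varepsilon/2}$.*

*Proof.* Suppose not. For these $j$, we have $r_j=hj+o(1)\le m$. Put $T=n^2/h\le m$ and

$$f(t)=\Phi_n(ht)=ht-\frac{n\pi}2-\frac\pi4+E(t),\qquad E(t)=\int_{ht}^\infty\Big(1-\sqrt{1-n^2/r^2}\Big)dr.$$

Since $n<h$, expanding the root gives $|E^{(l)}(t)|=(1+o(1))\,l!\,T/(2t^{l+1})$ for fixed $l\ge0$ and $t\to\infty$. By (B3),

$$f(j)\in\tfrac\pi2+\pi\mathbb Z+o(1)\qquad(m^{\varepsilon/8}\le j\le m^{\varepsilon/2}).\tag{5}$$

If $T\le m^{0.45\varepsilon}$, take $j=\lfloor m^{\varepsilon/2}/2\rfloor$. Then $f(2j)-2f(j)=n\pi/2+\pi/4+o(1)$, contradicting (5).

Otherwise, take the least $l\ge2$ with $T^{1/(l+1)}\le m^{0.45\varepsilon}$. Then $l\le3/\varepsilon$ and $T^{1/(l+1)}\ge m^{0.15\varepsilon}$. At $j=\lfloor(l!\,T/2)^{1/(l+1)}\rfloor$, the $l$-th finite difference of $f$ has modulus $1+o(1)$. By (5), it lies in $\pi\mathbb Z+o(1)$, again a contradiction. ∎

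### 3.2 Proof of Proposition 3.1

Consider a nonempty family of *terms*, each with an integer order $k_i\ge0$, a sign $s_i=\pm1$ and a real coefficient $y_i\ne0$. We call it *admissible* if the coefficients grow at most polynomially in the order, and:

- (a) terms of equal sign have distinct orders;
- (b) for each $B\ge0$, at most $B/G+1$ terms have order at most $B$;
- (c) if one term has order less than $m/4$, all others have order greater than $3m/4$;
- (d) $\sum_iy_is_i^jJ_{k_i}(r_j)=0$ for $0\le j\le m/2$.

A term is *dominant at $R$* if it maximizes $|y_i|R^{k_i}/k_i!$. The *central index* $\kappa(R)$ is the largest order of a dominant term. It is nondecreasing in $R$.

Suppose that the term $(k_*,y_*)$ is dominant at $R$, and that $0<r\le k_*$. By (B1) and (B2), any term $(k,y)$ obeys

$$\frac{|yJ_k(r)|}{|y_*|J_{k_*}(r)}\le\Big(\frac r{2R}\Big)^k\Big(\frac{4R}r\Big)^{k_*}.\tag{6}$$

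**Lemma 3.4.** *Under the assumptions of Proposition 3.1, every admissible family obeys $\kappa(m^{2-\varepsilon/2})\ge(1-2\eta)N$.*

*Proof.* We propagate the statement

$$\kappa(hp)\ge A_p:=p\,m^{1-\varepsilon/2}/8\tag{$H_p$}$$

to increasingly large $p$.

*Step 1: $(H_p)$ holds for $p=2m^{\varepsilon/2}$.* Put $R=hp=o(m)$ and suppose that $n=\kappa(R)<m/4$. All other orders exceed $3m/4$, and $r_j\le R/2$ for $j\le m^{\varepsilon/2}$.

If $n=0$, then (d) fails at $j=0$. If $n\ge r_1$, the right side of (6) at $r_1$ is at most $2^{-k}$, because $k\ge3n$. So (d) fails at $j=1$. If $1\le n<r_1$, then (d) and (B1) give

$$|J_n(r_j)|\le2\,\frac{R^n}{n!}\sum_{k>3m/4}4^{-k}\le3e^R4^{-3m/4}\qquad(j\le m^{\varepsilon/2}),$$

contradicting Lemma 3.3.

*Step 2: If $(H_p)$ holds, $p\ge1$, and $pm^{\varepsilon/10}\le q\le\min\{pm^{\varepsilon/4},m/2\}$, then*

$$\kappa(4^{1/\eta}hq)>B:=(1-2\eta)Gq.\tag{7}$$

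Write $A=A_p$. Since $A\ge qm^{1-3\varepsilon/4}/8$, we have $hq\le A/2$ and $q\log m=o(A)$. Suppose that (7) fails. Choose dominant terms $y_-$ at $hp$ and $y_+$ at $4^{1/\eta}hq$ whose orders are the central indices. These orders satisfy $A\le k_-\le k_+\le B$. The two terms may coincide.

Consider the integers $j\in[51p,q]$. For them, $32hp\le r_j\le hq$. We apply (6) at $r_j$ twice.

- A term of order $k\le A/2$ is at most $(8hp/r_j)^{k_-/2}\le2^{-A}$ times the term $y_-$ in modulus.
- A term of order $k>(1+\eta)B$ is at most $2^{-k}4^{k_+-(k-k_+)/\eta}\le2^{-k}$ times the term $y_+$ in modulus.

We may therefore delete both tails from (d), provided that we multiply $y_\pm$ by suitable factors $1+e_{\pm,j}$ with $|e_{\pm,j}|\le2^{-A/2}$. By (b), at most $d=\lfloor(1-\eta)q\rfloor+1$ terms remain. Their orders lie in $[hq,m^2]$.

Consecutive numbers $\log r_j$ differ by at least $2m^{-2}$. Hence the functions

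$$e_\pm(r)=\sum_je_{\pm,j}\big(1-m^4\log^2(r/r_j)\big)_+^{2d+1}$$

interpolate the values $e_{\pm,j}$ and vanish near $0$. They obey

$$\|e_\pm\|_{(2d)}\le2^{-A/2}(2m^4)^{2d+1}\le m^{-10d}.$$

Group the remaining terms, with these perturbations, by sign into sums $F_0$ (sign $+1$) and $F_1$ (sign $-1$). Then

$$F_0(r_j)+(-1)^jF_1(r_j)=0$$

at $z\ge q-51p-1=(1-o(1))q$ consecutive indices.

If one sum is empty, the other has at least $z$ zeros. Otherwise, at each $r_j$ either both sums vanish, or $F_0F_1$ has the strict sign $(-1)^{j+1}$. Each of the $z-1$ gaps thus has an interior zero of $F_0F_1$, or an endpoint that is a zero of both sums. Such an endpoint belongs to at most two gaps. So the numbers of zeros of $F_0$ and $F_1$ add up to at least $z-1$.

In both cases, Lemma 3.2 gives $z\le d$. This is false for large $m$, and (7) follows.

*Step 3: Iteration.* Inequality (7) implies $(H_{p'})$ for $p'=4^{1/\eta}q$. Start from Step 1 and repeatedly take $q=pm^{\varepsilon/10}$. We reach a $p$ between $\frac12m^{1-\varepsilon/4}$ and $\frac12m^{1-\varepsilon/10}$. A last application with $q=m/2$ gives $\kappa(4^{1/\eta}\pi D)>(1-2\eta)N$. Monotonicity of $\kappa$ finishes the proof. ∎

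*Proof of Proposition 3.1.* If $M\omega=0$, the right side of (4) vanishes. For odd $m$, compare $j$ with $m-j$. They give the same radius and have opposite parity, so the sums over even and odd $t$ vanish separately. For either parity of $m$, each residue class modulo $2G$ thus yields an equation of type (d). The signs are all $+1$ for odd $m$, and $(-1)^t$ for even $m$.

Use $J_{-k}=(-1)^kJ_k$ to make the orders nonnegative. Two terms of equal order and sign occur only for indices $\pm k$ with $m\mid k$. By (2), they are equal, and we merge them. Taking real or imaginary parts and discarding zero coefficients gives a family that is empty or admissible.

Let $|n|\le L$ and $R=m^{2-\varepsilon/2}$. If $\operatorname{Re}\widehat\omega(n)\neq0$, Lemma 3.4 with $\eta/3$ gives an index $k$ with $|k|\ge(1-2\eta/3)N$ and

$$|\operatorname{Re}\widehat\omega(n)|\le2|\widehat\omega(k)|\frac{R^{l}\,|n|!}{|k|!}\le2|\widehat\omega(k)|\Big(\frac{eR}l\Big)^l,\qquad l=|k|-|n|\ge\frac{\eta|k|}3.$$

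Since $R/l\to0$, this is at most $\frac12\,20^{-|k|}|\widehat\omega(k)|$. The imaginary part is treated in the same way. ∎

### 3.3 Proof of Theorem 2.2

Proposition 3.1 allows us to use the standard certificate for nonnegative measures (cf. [3]), even though it need not belong to $V$.

**Lemma 3.5.** *Let $\omega$ be as in Proposition 3.1. Let $Z\subset\mathbb T$ have $d\le L$ points, and put $Q(\theta)=\prod_{\zeta\in Z}|e^{i\theta}-e^{i\zeta}|^2$. If $Q\omega$ is a nonnegative measure, then $\omega=0$.*

*Proof.* Put $X=\max_{|n|\le L}|\widehat\omega(n)|$. Then $\|Q\omega\|_{TV}=\langle\omega,Q\rangle\le4^dX$.

With $z=e^{i\theta}$, the function $z^dQ$ is a unimodular multiple of $Y(z)=\prod_\zeta(z-e^{i\zeta})^2$. For $k>L$, write $z^{k+d}=Yu+v$ with polynomials $u,v$ and $\deg v<2d$. Expanding $1/Y$ at infinity shows that the coefficients of $u$ have $\ell^1$-norm at most $\binom{k+d}{2d}\le2^{k+d}$. Those of $v$ then have norm at most $1+4^d2^{k+d}$. Multiplying by $z^{-d}$ and applying $\omega$, we get

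$$|\widehat\omega(k)|\le(1+2\cdot4^d2^{k+d})X\le3\cdot16^kX.$$

The conjugate identity gives the same bound for $\widehat\omega(-k)$. Proposition 3.1 now yields $X\le3(4/5)^LX$. So $X=0$, and all Fourier coefficients vanish. ∎

*Proof of Theorem 2.2.* 1. Let $\mu_*$ be a minimizer, $\nu=\mu_*-\mu_0$ and $\Theta=\operatorname{supp}\mu_0$. For each $l$, the measure $\nu+\sigma_l\nu$ is reduced and lies in $\ker M$. It is nonnegative outside $Z=\Theta\cup\sigma_l\Theta$, so it vanishes by Lemma 3.5. Thus $\nu$ is alternating. The converse follows from Lemma 2.1.

If $\nu\neq0$ is alternating, its negative part is nonzero, invariant under rotation by $2\pi/m$, and at most $\mu_0$. It is therefore supported on polygons $P\subset\Theta$. These satisfy $P\ne P'$, since $\nu$ is positive on $P'$. Conversely, any such polygon gives the minimizers $\mu_0+t(\delta_{P'}-\delta_P)$ for small $t>0$.

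2\. We use Lemma 3.5 with $\eta/5$. Put $k=\lfloor(1-\eta/5)N/(2m)\rfloor$. Choose a union $\Theta_0$ of $k$ polygons such that $Z=\Theta_0\cup\sigma_0\Theta_0$ has $2mk$ points.

The real distributions of order at most one supported on $Z$ form a space of dimension $4mk$. If such an $\omega$ annihilates $V$, Lemma 3.5 applies to $\omega-\operatorname{Alt}\omega$, whose product with $Q$ is zero. So $\omega$ is alternating. The alternating ones form a space of dimension $2k$. Hence

$$V_0=\{g\in V:g=g'=0\text{ on }Z\}$$

has dimension at most $2N+1-(4m-2)k\le\frac25\eta N+O(m)$.

Add $\dim V_0$ points to $\Theta_0$ so that no nonzero element of $V_0$ vanishes on the resulting set $\Theta$. Then $|\Theta|\le(1+\eta)N/2$.

Suppose that $g\in V$ is nonnegative and vanishes on $\Theta$. Since $\sum_{P'}g=\sum_Pg$ for every polygon, $g$ vanishes on $Z$. Nonnegativity gives $g\in V_0$, and hence $g=0$. By compactness of the unit sphere of $V$, all configurations near $\Theta$ have the same property. Those containing a polygon form a closed nowhere dense set, which we remove.

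Let $\mu_0$ have one of the remaining configurations as its support. Then $\mu_0|_V$ is an interior point of the convex cone $\{\mu|_V:\mu\ge0\}\subset V^*$. Indeed, a supporting functional would be a nonzero $g\ge0$ in $V$ vanishing on the support. Consequently, $\mu_0-t\,d\theta$ agrees on $V$ with some $\mu'\ge0$ for small $t>0$. The measure $\mu'+t\,d\theta$ is a minimizer with full support. ∎

### 3.4 Proof of Theorem 2.3

We build a soft certificate from the Dolph–Chebyshev kernel [4]

$$\psi(t)=\frac{T_d\big(\cos(t/2)/\cos(\delta/2)\big)^2}{T_d\big(1/\cos(\delta/2)\big)^2},$$

where $T_d$ is the Chebyshev polynomial. The function $\psi$ is a trigonometric polynomial of degree $d$ with $0\le\psi\le\psi(0)=1$. Since $\operatorname{arcosh}(\sec x)\ge x$, we have $\psi\le\xi:=4e^{-d\delta}$ for $\delta\le|t|\le\pi$. Put

$$g(\theta)=\psi(\theta-\theta_0)-\frac1{m-1}\sum_{l=1}^{m-1}\psi\Big(\theta-\theta_0-\frac{2\pi l}m\Big).$$

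The Fourier coefficients of $g$ vanish at multiples of $m$ and have $\ell^1$-norm at most $2\sqrt{2d+1}$. As $\delta\le\pi/m$, at most one of the $m$ translates exceeds $\xi$ at any point. So $g(\theta_0)\ge1-\xi$ and $g\ge-\frac1{m-1}-\xi$. We obtain

$$\int g\,d\mu_0\ge\frac{mc-1}{m-1}-\xi,\qquad-1\le g\le\mathbf 1_{I_\delta}+\xi.\tag{8}$$

For part 1, take $d=\lceil m^2/5\rceil$ and $\nu=\mu_*-\mu_0$. Proposition 3.1 with $\eta=1/20$, applied to $\nu-\operatorname{Alt}\nu$, gives $|\widehat\nu(n)|\le4\cdot20^{-m^2/5}$ for $|n|\le d$, $m\nmid n$. Hence $|\int g\,d\nu|\le e^{-m^2\delta/5}$, and (8) proves the claim.

For part 2, take $\theta_0=\frac\pi2+\frac\pi{2m}$ and let $P$ be the polygon through $\theta_0$. Then $P'=P+\pi/m$. For $c\ge1/m$, put $t=\frac{1-c}{m-1}$ and

$$\mu_0=(c-t)\delta_{\theta_0}+t\delta_P,\qquad\mu_*=(c-t)\delta_{\theta_0}+t\delta_{P'}.$$

These measures have the same covariance, and $c-t=\frac{mc-1}{m-1}$. For $c<1/m$, use $\mu_0=c\delta_P+(\frac1m-c)\delta_{P'}$ and $\mu_*=\frac1m\delta_{P'}$. ∎

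### 3.5 Proof of Theorem 2.4

On a short window of samples, each Bessel function behaves like a pair of pure tones. We will find a window on which no other order aliases onto the desired one. The only exception is a possible close neighbour, which we separate by a $2\times2$ system. In this section, *negligible* means $O(m^{-K'})$ for a fixed $K'$ that we may take as large as we wish.

Normalize $\|\omega\|_{TV}=1$. Fix $a\not\equiv0\pmod m$ and the parity of $j$. The right side of (4) is then $F(r_j)$, where

$$F=\sum_{k\in\Lambda}y_kJ_k,\qquad\Lambda=\{k\ge1:k\equiv\pm a\bmod m\},\qquad|y_k|\le2.$$

By Cauchy–Schwarz, $\sum_j|F(r_j)|^2\le\|M\omega\|_2^2/m$, where $0\le j<m$ runs over the fixed parity. If $2a\not\equiv0$, the $y_k$ are the coefficients $\widehat\omega(a+tm)$ up to sign. If $a\equiv m/2$, the two parities give $\widehat\omega(k)\pm\widehat\omega(-k)$ up to sign. Since $D^{3/2}m^{-1/2}=o(m^{3/2})$, inequality (3) follows once we show

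$$|y_n|\lesssim D^{3/2}\Big(\sum_j|F(r_j)|^2\Big)^{1/2}+\text{negligible}\qquad(n\in\Lambda,\ n\le D).\tag{9}$$

The set $C=\{k\in\Lambda:|k-n|\le m/10\}$ has one or two elements. Its distance from $\Lambda\setminus C$ is at least $m/10$.

*Choice of a window.* Put $S=D/m$ and $\lambda=m^{-\varepsilon}/S$. For $\varphi\in[\pi/4,\pi/3]$, $r=2D\sin\varphi$ and $k<r$, define

$$w_k=\sqrt{1-k^2/r^2},\qquad\Omega_k(\varphi)=4\pi S\,w_k\cos\varphi.$$

The samples have unit spacing in the variable $u=m\varphi/(2\pi)$, and $d\Phi_k/du=\Omega_k$. For $k\in C$, we have $w_k\ge0.6$.

We discard all $\varphi$ with $\operatorname{dist}(r,\Lambda)\le m/100$. These make up at most a quarter of the range. We also discard $\varphi$ if some $f=\Omega_k\pm\Omega_{k'}$, with $k\in C$ and $k'\in\Lambda\cap(0,r)$, is within $\lambda$ of a nonzero multiple of $2\pi$. There are $O(S)$ such functions, each of size $O(S)$.

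- For the plus sign, $f''\le-S$, because each $w_k$ is increasing and concave in $\varphi$. On a monotone branch, at a level $v$ below its supremum, we thus have $|f'|\ge\sqrt{2Sv}$. The discarded measure is $\lesssim\sqrt{\lambda/S}+\lambda$.
- For the minus sign and $k'\ne k$,
$$|f|=\frac{4\pi S\cos\varphi\,|k^2-k'^2|}{r^2(w_k+w_{k'})}\tag{10}$$
has logarithmic derivative at most $-1$. The discarded measure is $\lesssim\lambda\log m$.

The second rule therefore removes measure $O(m^{-\varepsilon/2})$. Altogether, we have removed $O(S^2)$ intervals. There remains an interval $U$ of length $c_0S^{-2}$, where $c_0$ is a small absolute constant. It contains $\asymp W:=m/S^2$ samples. On $U$, each $w_{k'}$ is constant up to a bounded factor.

*Suppression of the other orders.* Let $f=\Omega_k+\Omega_{k'}$, or $f=\Omega_k-\Omega_{k'}$ with $k'\notin C$. In the latter case, (10) gives $|f|\gtrsim1/S$. So in both cases $\operatorname{dist}(f,2\pi\mathbb Z)\ge\lambda$ on $U$.

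Write $w=w_{k'}$. On the middle third of $U$, we even have

$$\operatorname{dist}(f,2\pi\mathbb Z)\gtrsim\lambda/w.$$

This needs proof only if $w$ is below a small constant. In that case $|df/d\varphi|\gtrsim S/w$ on $U$. So $f$ moves monotonically by $\gtrsim1/(Sw)$ across each outer third without meeting $2\pi\mathbb Z$, which gives the claim.

Choose a smooth cutoff $0\le\chi(u)\le1$ supported in the middle third, equal to $1$ on $\asymp W$ consecutive samples, and with $|\chi^{(l)}|\lesssim_lW^{-l}$. By (B1), the orders above $r$ contribute negligibly to $F$ on $U$. For the others, $\tau\lesssim m^{-5/6}$ in (B3). Hence $J_k=H_k+\overline{H_k}$ up to a negligible error, where

$$H_k=(2\pi)^{-1/2}(r^2-k^2)^{-1/4}(1+\beta_k)e^{i\Phi_k}.$$

For $k\in C$, consider the sums $\sum_u\chi\,\overline{H_{k'}H_k}$, and $\sum_u\chi H_{k'}\overline{H_k}$ with $k'\notin C$. Since $w^2\gtrsim1/S$, their amplitudes have $l$-th derivatives in $u$ of size $O_l(W^{-l})$. Their phases have $l$-th derivatives $O_l\big(\frac S{mw}W^{2-l}\big)$ for $l\ge2$. After Poisson summation, each integration by parts gains a factor

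$$\lesssim\frac1{\lambda W}+\frac S{mw}\cdot\frac{w^2}{\lambda^2}\lesssim\frac{m^{2\varepsilon}S^3}m\le m^{-\varepsilon}.$$

All these sums are thus negligible. We conclude that

$$\sum_u\chi F\overline{H_k}=\sum_{k'\in C}\Gamma_{k,k'}\,y_{k'}+\text{negligible},\qquad\Gamma_{k,k'}=\sum_u\chi H_{k'}\overline{H_k}\qquad(k\in C).\tag{11}$$

*The Gram matrix.* We claim that the least eigenvalue of $\Gamma$ is $\gtrsim D^{-3}$. As $|H_k|^2\asymp1/D$ for $k\in C$, this is clear if $|C|=1$.

If $C=\{n,n'\}$, then $m\mid n+n'$, so (10) gives $|\Omega_n-\Omega_{n'}|\gtrsim1/D$. On $U$, this difference also stays at distance at least $\lambda\ge1/D$ from the nonzero multiples of $2\pi$. Between consecutive samples, $\beta_n$ and $\beta_{n'}$ change by only $O(S/D^2)=o(1/D)$. So the increment of $\arg(H_n/H_{n'})$ has distance $\gtrsim1/D$ from $2\pi\mathbb Z$. The Cauchy–Binet formula gives

$$\det\Gamma\ge\sum_u\chi(u)\chi(u+1)\big|H_n(u)H_{n'}(u+1)-H_n(u+1)H_{n'}(u)\big|^2\gtrsim WD^{-4}.$$

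Since $\operatorname{tr}\Gamma\lesssim W/D$, the claim follows.

Up to the negligible error, (11) is the system of normal equations for a $\chi$-weighted least squares fit of $F$. Its solution has norm at most $\|\Gamma^{-1}\|^{1/2}(\sum\chi|F|^2)^{1/2}$. This proves (9), and hence (3).

*Soft recovery.* Since $\mu_0$ is feasible, $\nu=\mu_*-\mu_0$ obeys $\|M\nu\|_2\le2\bar e$ and $\|\nu\|_{TV}\le3$. In particular, $\operatorname{Re}\mu_*(\mathbb T)\ge1-2\bar e$. So the negative part of $\operatorname{Re}\mu_*$ has mass at most $(\rho-1)/2+\bar e$.

Take the certificate $g$ of Section 3.4 with $d=\lfloor D\rfloor$, so that $\xi\le5e^{-D\delta}$. By (3) with $K+1$ in place of $K$, we have $|\int g\,d\nu|\le\frac12m^3\bar e+m^{-K}$. The second part of (8) gives

$$\operatorname{Re}\int g\,d\mu_*\le|\mu_*|(I_\delta)+2\xi+\frac{\rho-1}2+\bar e.$$

Combining these two bounds with the first part of (8) proves the theorem. ∎
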